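# Asymptotically Optimal Power Allocation for Detection over Flat Fading Channels without Channel State Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Neyman-Pearson detection of an on-off signal is studied over a quasi-static flat fading channel when neither terminal is given channel state information (CSI). The terminals may interact over noisy, fading forward and reverse links, with no peak power constraint and no shared randomness. All transmitted energy is counted, including what the receiver spends when the signal is absent. For scalar links with Rayleigh-type deep fades and a general class of dependence between the links, the optimal allocation at both terminals is determined to first order as the miss probability β tends to zero. The receiver must apply, on the reverse link, the policy of a transmitter with perfect CSI. At a fixed false alarm level and idle energy budget, the transmitter must spend $\ln^+(1/\gamma_r)/\gamma_f$, capped at $1/\beta$, where $\gamma_f$ and $\gamma_r$ are the forward and reverse gains. For identically distributed links, the minimum total energy is then compared with that of the optimal one-way scheme with free and perfect CSI. In Rayleigh fading, the asymptotic loss is 0 dB for independent links and a factor of two (3 dB) for reciprocal links, which are the worst case. The loss vanishes for diversity orders above one, and it is unbounded for reciprocal links of diversity order below one.**

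***Index Terms*– Detection probability, power allocation, fading, Neyman-Pearson, noisy feedback, reciprocity.**

## I. Introduction

Adapting the transmit power to the fading state improves the capacity [2] and the outage probability [3] of a wireless link. Under an average power constraint, it can make the error probability decay faster than any power of the signal-to-noise ratio (SNR) [4]. The corresponding problem in the Neyman-Pearson (NP) framework is solved by Sarıtaş, Dulek, Sezer, Gezici, and Yüksel in [1]. Building on the convexity results of [5], they obtain the policy that maximizes the average detection probability of an on-off signal, such as an alarm sent by a sensor.

In [1], both terminals know the channel exactly and at no cost, the transmitter through feedback from the receiver. This assumption is especially demanding in an alarm system. The transmitter is silent until the event occurs, so the receiver has nothing from which to estimate the channel. Also, the optimal policy relies on identifying very deep fades, and feedback through such a fade takes a very large energy. A receiver cannot afford that energy whenever its own noise resembles a signal.

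Noisy training and feedback have been studied for data transmission. In [6] and [7], Aggarwal and Sabharwal design power-controlled two-way protocols in which neither terminal knows the channel. The protocol of [7] raises the training power whenever the previous round found the channel to be below the noise floor. For a fixed number of rounds, these schemes give polynomial decay of the error probability. Unbounded diversity order is obtained in [8] when one terminal has perfect CSI, and channel-dependent reverse training is analyzed in [9]. For a known Gaussian channel without fading, Kim, Lapidoth, and Weissman [10] bound the error exponent of one bit sent with active noisy feedback, and show that it grows with the SNR of the feedback link. These studies do not determine how much of the performance in [1] survives when the CSI must be paid for, or how the energy should then be allocated.

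In this paper, both questions are answered to first order in the limit of small miss probability. The optimization is over all interactive protocols with private randomization. The fading is constant during the exchange and satisfies the lower-tail conditions in Assumption 1, and there is no peak power constraint. The main contributions are the following:

- For diversity order one, which includes Rayleigh and Rician fading, the optimal allocation at each terminal is obtained in closed form and shown to be unique to first order (Theorem 1).
- A *wake-up energy* is identified. To be heard, the receiver must spend about $1/\gamma_r$. It can afford this only after collecting about $\ln(1/\gamma_r)$ nats of evidence, and each nat costs the transmitter $1/\gamma_f$ (Proposition 2).
- One protocol attains the lower bounds at both terminals simultaneously. It uses no property of the fading distribution other than its diversity order (Algorithm 1).
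- For identically distributed links and a fixed false alarm level, the total energy is compared with the optimum of [1] (Theorem 2). The ratio tends to one for diversity orders above one. For diversity order one, it tends to one for independent links and to its largest possible value, two, for reciprocal links. Below diversity order one, it diverges for reciprocal links.

Several ingredients are known. Lower bounds in which noise imitates a successful exchange go back at least to the hallucination bound of Sahai and Draper [11]. Rare retransmissions with very large energy are used in [10], power ramping in [7], and open-ended tests in [12]. The energy needed to stand out from idle noise is also central to asynchronous communication [13], where it is set by the timing uncertainty. Here it is set by the fade on the reverse link.

Sec. II formulates the problem. Sec. III presents the lower bounds, the protocol, and the two theorems. Sec. IV gives examples, and Sec. V contains concluding remarks.

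## II. Problem Formulation

A transmitter and a receiver interact over an arbitrary finite number $n$ of channel uses. The receiver observes $Y_k$ and the transmitter observes $Z_k$, where

$$Y_k=hX_k+N_k,\qquad Z_k=gU_k+V_k,\qquad k=1,\dots,n. \tag{1}$$

The noise samples are independent $\mathcal{CN}(0,1)$ variables. The state $s=(h,g)\in\mathbb C^2$ is independent of the noise and unknown to both terminals. The forward and reverse gains are $\gamma_f=|h|^2$ and $\gamma_r=|g|^2$.

Each terminal has a private random variable that is independent of everything else. Under $\mathcal H_0$, $X_k=0$ for all $k$. Under $\mathcal H_1$, $X_k$ is a function of the transmitter's private variable and $Z_1,\dots,Z_{k-1}$. The symbol $U_k$ is a function of the receiver's private variable and $Y_1,\dots,Y_k$. At the end, the receiver decides between $\mathcal H_0$ and $\mathcal H_1$. Such a collection of rules is called a *protocol*.

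Let $\mathcal E_X=\sum_k|X_k|^2$ and $\mathcal E_U=\sum_k|U_k|^2$. Probability and expectation under $\mathcal H_1$ in state $s$ are denoted by $\mathbb P_s$ and $\mathbb E_s$, and $\mathbb E$ denotes the average over $s$. The power allocation of a protocol is the pair

$$A(s)=\mathbb E_s[\mathcal E_X],\qquad B(s)=\mathbb E_s[\mathcal E_U],$$

with averages $\bar A=\mathbb E[A(s)]$ and $\bar B=\mathbb E[B(s)]$. The miss probability in state $s$ is denoted by $M(s)$. A protocol is $(\alpha,\beta,I)$-*feasible* if

- its false alarm probability is at most $\alpha$;
- its average miss probability $\mathbb E[M(s)]$ is at most $\beta$;
- its *idle energy*, that is, the expectation of $\mathcal E_U$ under $\mathcal H_0$, is at most $I$.

**Assumption 1.** There are positive constants $m,c_f,c_r,c_0$ such that $\Pr[\gamma_f\le x]\sim c_fx^m$ and $\Pr[\gamma_r\le x]\sim c_rx^m$ as $x\to0$, and

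$$\varphi(x,y)\triangleq\Pr[\gamma_f\le x,\ \gamma_r\le y]\ge c_0(xy)^m,\qquad x,y\in(0,1]. \tag{2}$$

The number $m$ is the diversity order. Given the marginal conditions, (2) holds for independent links and for *reciprocal* links, meaning $\gamma_f=\gamma_r$. Assumption 1 holds with $m=1$ for every nonsingular jointly Gaussian pair $(h,g)$. It implies that both marginal distribution functions are at most $Cx^m$ for all $x>0$.

**Assumption 2.** The limit is $\beta\to0$, and $J\triangleq\ln(1/\beta)$. The parameters $\alpha$ and $I$ may depend on $\beta$, subject to $\alpha\le\alpha_0<1$, $\ln(1/\alpha)=O(J)$, $\ln^+(1/I)=O(J)$, and $\ln^+I=o(J)$.

Here $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$. Throughout, $C$ and $c'$ denote positive constants that do not depend on $\beta$ or $s$ and may change from line to line. The following quantities appear repeatedly:

$$v\triangleq\ln^+\frac1{\gamma_r},\qquad \Lambda\triangleq\max\Big\{\ln\frac1\alpha,\ \ln\frac1{I\gamma_r}\Big\}. \tag{3}$$

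The *minimum total energy* $P^*(\alpha,\beta)$ is the infimum of all $P$ for which some $(\alpha,\beta,P)$-feasible protocol has $\bar A+\bar B\le P$. Thus the two terminals together may spend $P$ on average under each hypothesis. The benchmark is the one-way problem of [1] without a peak constraint:

$$P_{\rm CSI}(\alpha,\beta)=\inf_{P_t(\cdot)\ge0}\Big\{\mathbb E[P_t(\gamma_f)]:\ \mathbb E\Big[\mathcal Q\Big(\sqrt{2\gamma_fP_t(\gamma_f)}-\mathcal Q^{-1}(\alpha)\Big)\Big]\le\beta\Big\}. \tag{4}$$

Here $\mathcal Q$ is the Gaussian tail function, and the parameter $\gamma$ of [1] equals $2\gamma_f$.

*Remark 1:* Pilots in either direction, quantized or analog feedback, and retransmissions are all special cases of a protocol. In particular, the receiver may send a beacon before it has heard anything. That beacon counts toward the idle energy.

## III. Optimal Power Allocation

First, two inequalities are given for comparing a protocol in different states. They yield lower bounds on the energy of each terminal in each state. A matching protocol is then presented, and the optimal allocation is characterized.

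### A. Change of Measure

The *transcript* consists of both private variables and all observations. The energies $\mathcal E_X$ and $\mathcal E_U$ are functions of it. The following lemma collects two standard bounds.

**Lemma 1.** *Let $s=(h,g)$, $s'=(h',g')$, and $\Delta=|h-h'|^2\mathcal E_X+|g-g'|^2\mathcal E_U$. The laws $\mathbb P_s$ and $\mathbb P_{s'}$ have the same null sets. For every event $\Omega$ of positive probability,*

$$\mathbb P_s(\Omega)\ln\frac1{\mathbb P_{s'}(\Omega)}\le\mathbb E_s[\Delta]+\ln2. \tag{5}$$

*If $\Delta\le d$ on $\Omega$, then also*

$$\Bigg|\sqrt{\ln\frac1{\mathbb P_s(\Omega)}}-\sqrt{\ln\frac1{\mathbb P_{s'}(\Omega)}}\Bigg|\le\sqrt d. \tag{6}$$

*Proof:* For real $\lambda$, let $s_\lambda=s'+\lambda(s-s')$. Multiplying the Gaussian transition densities gives $\ln(d\mathbb P_{s_\lambda}/d\mathbb P_{s'})=\lambda\Gamma-\lambda^2\Delta$, where

$$\Gamma=2\,\mathrm{Re}\sum_k\Big[\overline{(h-h')X_k}\,(Y_k-h'X_k)+\overline{(g-g')U_k}\,(Z_k-g'U_k)\Big].$$

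If $\mathbb E_s[\Delta]<\infty$, then $\Gamma-2\Delta$ is a sum of square-integrable martingale differences under $\mathbb P_s$. Hence $D(\mathbb P_s\|\mathbb P_{s'})=\mathbb E_s[\Delta]$, and (5) follows from the data processing inequality.

Next, let $\mathcal L=d\mathbb P_s/d\mathbb P_{s'}$, so that $\mathcal L^\lambda=e^{\lambda(\lambda-1)\Delta}\,d\mathbb P_{s_\lambda}/d\mathbb P_{s'}$. For $\lambda>1$, Hölder's inequality gives $\mathbb P_s(\Omega)\le e^{(\lambda-1)d}\,\mathbb P_{s'}(\Omega)^{1-1/\lambda}$. Equivalently,

$$\ln\frac1{\mathbb P_{s'}(\Omega)}\le\frac{\lambda}{\lambda-1}\ln\frac1{\mathbb P_s(\Omega)}+\lambda d .$$

Minimizing over $\lambda$ and exchanging the roles of $s$ and $s'$ proves (6). ∎

The lemma will be applied to states in which a link is cut. If $h'=0$, the receiver's private variable and observations have the same law as under $\mathcal H_0$. If $g'=0$, the transmitter observes only noise, so

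$$q(t)\triangleq\mathbb P_{(h',0)}(\mathcal E_X\le t)$$

does not depend on $h'$. If both links are cut, the two terminals behave independently.

### B. Lower Bounds

The first step shows that a transmitter that hears nothing must almost never stop early.

**Lemma 2.** *Consider an $(\alpha,\beta,I)$-feasible protocol with $\alpha\le\alpha_0$, and let $\theta=(1-\alpha_0)/2$. For every $t>0$,*

$$\ln\frac1{q(t)}\ge x-3\sqrt x-\ln\frac1\theta,\qquad\text{where } x=\ln^+\frac{\varphi(1/t,\theta/I)}{\beta}. \tag{7}$$

*In particular, under Assumptions 1 and 2, uniformly in $t\ge1$,*

$$\ln\frac1{q(t)}\ge J-m\ln t-o(J). \tag{8}$$

*Proof:* Assume $q(t)>0$. Let $\Omega$ be the event that $\mathcal E_X\le t$, $\mathcal E_U\le I/\theta$, and the decision is $\mathcal H_0$. By independence and Markov's inequality,

$$\mathbb P_{(0,0)}(\Omega)\ge q(t)(1-\alpha-\theta)\ge\theta q(t)\triangleq e^{-y}.$$

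Take any state with $\gamma_f\le1/t$ and $\gamma_r\le\theta/I$. With $s'=(0,0)$, one has $\Delta\le2$ on $\Omega$, so (6) gives $M(s)\ge\mathbb P_s(\Omega)\ge e^{-(\sqrt y+\sqrt2)^2}$. Averaging over these states gives $\sqrt x\le\sqrt y+\sqrt2$. Together with $y\ge0$, this implies $y\ge x-3\sqrt x$, which is (7).

Finally, (2) gives $J\ge x\ge J-m\ln t-m\ln^+(I/\theta)+\ln c_0$, and (8) follows. ∎

The transmitter can therefore stop early only if it receives a signal that noise is very unlikely to imitate. The receiver pays for that signal.

**Proposition 1.** *Under Assumptions 1 and 2, consider feasible protocols with $\ln^+\bar A=o(J)$. There is $J'=J-o(J)$, with $J'\le J$, such that in every state with $g\ne0$,*

$$B(s)+\frac{A(s)}{1+\bar A}\ge\frac{(J'-mv)^+}{\gamma_r}. \tag{9}$$

*Proof:* If $A(s)>(1+\bar A)Je^v$, the left side exceeds $J/\gamma_r$. Otherwise, let $t=(1+\bar A)J^2e^v$. Markov's inequality gives $\mathbb P_s(\mathcal E_X\le t)\ge1-1/J$. Applying (5) with $s'=(h,0)$, and then (8), gives

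$$\gamma_rB(s)+\ln2\ge\Big(1-\frac1J\Big)\big(J-mv-o(J)\big)^+,$$

where the $o(J)$ term does not depend on $s$. This implies (9). ∎

The next result gives the wake-up energy. It is nonasymptotic and holds for every fading distribution.

**Proposition 2.** *Consider an $(\alpha,\beta,I)$-feasible protocol. Let $\delta\in(0,1/2)$, and let $t>0$ satisfy $\ln(1/q(t))\ge\big(1+\sqrt{\ln(1/\delta)}\big)^2$. In every state with $hg\neq0$,*

$$A(s)\ge\min\Big\{\delta t,\ \frac{(1-2\delta)\ln\frac1{I\gamma_r}-1}{\gamma_f}\Big\}, \tag{10}$$

$$A(s)\ge\frac{(1-M(s))\ln\frac1\alpha-1}{\gamma_f}. \tag{11}$$

*Proof:* For (10), suppose that $A(s)\le\delta t$, so that $\mathbb P_s(\mathcal E_X>t)\le\delta$.

First cut the reverse link. Let $\Omega=\{\mathcal E_X\le t,\ \mathcal E_U\le1/\gamma_r\}$ and $s'=(h,0)$. Then $\Delta\le1$ on $\Omega$ and $\mathbb P_{s'}(\Omega)\le q(t)$. By (6) and the choice of $t$, $\mathbb P_s(\Omega)\le\delta$. Consequently,

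$$\mathbb P_s(\mathcal E_U>1/\gamma_r)\ge1-2\delta .$$

Now cut the forward link instead, and let $s'=(0,g)$. The receiver then behaves as under $\mathcal H_0$, so Markov's inequality gives

$$\mathbb P_{s'}(\mathcal E_U>1/\gamma_r)\le I\gamma_r .$$

Since $\mathbb E_s[\Delta]=\gamma_fA(s)$, (5) yields (10).

Inequality (11) follows from (5) with $s'=(0,g)$ and the event that the decision is $\mathcal H_1$. ∎

### C. Algorithm

In the following protocol, the transmitter sends a tone of slowly increasing amplitude. The receiver integrates it over a sliding window, so almost all of the tone energy becomes evidence. The receiver limits its own energy to an exponential function of that evidence. It measures the reverse link through a low-energy handshake, and then sends an acknowledgment that is just strong enough.

Fix $\varepsilon\in(0,0.1)$, and define

$$\tau=\ln^2J,\qquad\sigma=J^{-1/2},\qquad L=\Big\lceil\frac{J+\tau}{m\varepsilon}\Big\rceil,\qquad w=\Big\lceil\frac1\varepsilon\ln\frac1\varepsilon\Big\rceil,$$

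$$E_j=e^{\varepsilon j},\qquad e_j=\frac{1-e^{-\varepsilon}}{1-e^{-\varepsilon w}}E_j,\qquad b_j=(J-m\varepsilon j)^++\tau,\qquad\nu=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2 .$$

These choices give

$$\sum_{i=j-w+1}^je_i=E_j,\qquad\sum_{i\le j}e_i\le\frac{E_j}{1-\varepsilon}. \tag{12}$$

To send energy $p$ means to send the symbol $\sqrt p$. A slot is called *loud* if its output has squared modulus at least $\tau$.

**Algorithm 1.** *Power allocation without CSI*

Under $\mathcal H_1$, the transmitter is initially active. It first sends tone symbols with energies $e_{1-w},\dots,e_{-1}$. Then the following stage is executed for $j=0,\dots,L$.

1. If active, the transmitter sends a tone symbol with energy $e_j$. With $Y^{(i)}$ denoting the output of tone slot $i$, the receiver computes
$$S_j=\frac1{E_j}\Big|\sum_{i=j-w+1}^j\sqrt{e_i}\,Y^{(i)}\Big|^2,\qquad R_j=\min\{\sigma E_j,\ Ie^{S_j-\tau}\}.$$
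2. If $S_j<\ln(1/\alpha)+\tau$, the receiver stays silent for the rest of the stage. Otherwise, it raises the alarm and sends $L+1$ probes, with energies $p_i=R_jE_i/E_L$ for $i=0,\dots,L$.
3. There are $L+1$ reply slots on the forward link. If the transmitter is active and some probe slot is loud, it takes the first loud index and sends energy $\sigma E_j$ in the reply slot with that index.
4. If the receiver sent probes and some reply slot is loud, it takes the first loud index $i$ and sends an acknowledgment with energy $\nu p_ib_j/\tau$.
5. The transmitter becomes permanently inactive if the output of the acknowledgment slot has squared modulus at least $b_j$.

The decision is $\mathcal H_1$ if the alarm is raised in at least one stage.

**Proposition 3.** *Let Assumptions 1 and 2 hold with $I\le1$. For all sufficiently small $\beta$, Algorithm 1 is $(\alpha,\beta,I)$-feasible. In every state with $hg\ne0$, it satisfies*

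$$A(s)\le(1+O(\varepsilon))\min\Big\{\frac\Lambda{\gamma_f},E_L\Big\}+CJ^{2/3}D(s), \tag{13}$$

$$B(s)\le(1+O(\varepsilon))\frac{(J-mv)^+}{\gamma_r}+C\Big(\sigma\min\Big\{\frac\Lambda{\gamma_f},E_L\Big\}+J^{2/3}D(s)+\frac J\tau\Big), \tag{14}$$

*where $D(s)=1+\min\{1/\gamma_f,E_L\}+\min\{1/\gamma_r,E_L\}$. The constants in $O(\varepsilon)$ are absolute, whereas $C$ may depend on $\varepsilon$.*

*Proof:* See Appendix A. ∎

### D. Implementation and Complexity

Algorithm 1 needs only $\alpha$, $\beta$, $I$, $m$, and $\varepsilon$. The fading distribution affects how small $\beta$ must be for Proposition 3 to apply, but it need not be estimated. The terminals also need not know whether the links are reciprocal.

For fixed $\varepsilon$, the algorithm occupies $O(J^2)$ channel uses, and its peak symbol energy is at most $\beta^{-1/m-o(1)}$. A peak of order $\beta^{-1/m}$ is required even in (4). Indeed, under a peak limit $P_{peak}$, every state with $\gamma_fP_{peak}\le1$ is missed with probability bounded away from zero.

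### E. Characterization of Optimal Power Allocation

For $m=1$, define

$$A^*(s)=\min\Big\{\frac\Lambda{\gamma_f},\ \frac1\beta\Big\},\qquad B^*(s)=\frac1{\gamma_r}\Big(\ln\frac1\beta-\ln^+\frac1{\gamma_r}\Big)^+ . \tag{15}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold with $m=1$. Then $\mathbb E[A^*]=O(J^2)$ and $\mathbb E[B^*]\sim c_rJ^2/2$, and the following statements hold.*

*(i) There are $(\alpha,\beta,I)$-feasible protocols with*

$$\bar A\le\mathbb E[A^*]+o(J^2),\qquad\bar B\le\mathbb E[B^*]+o(J^2). \tag{16}$$

*(ii) Every family of feasible protocols satisfies $\mathbb E[(A^*-A)^+]=o(J^2)$. If $\ln^+\bar A=o(J)$, it also satisfies $\mathbb E[(B^*-B)^+]=o(J^2)$.*

*(iii) Every family of feasible protocols that attains (16) satisfies*

$$\mathbb E|A-A^*|+\mathbb E|B-B^*|=o(J^2).$$

*Proof:* See Appendix B. ∎

On this scale, there is no tradeoff between the two terminals. Extra receiver energy under $\mathcal H_1$ cannot reduce the transmitter's share. Likewise, no transmitter energy that is polynomial in $J$ can reduce the receiver's share. For fixed $\alpha$ and $I$, the transmitter's share is, to first order, the wake-up energy

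$$W(\beta)\triangleq\mathbb E\Big[\min\Big\{\frac{\ln^+(1/\gamma_r)}{\gamma_f},\ \frac1\beta\Big\}\Big]. \tag{17}$$

**Theorem 2.** *Let Assumption 1 hold with identically distributed gains, and write $c=c_f=c_r$. Fix $\alpha\in(0,1)$ and let $\beta\to0$.*

*(i) If $m>1$, then $P^*\sim P_{\rm CSI}\sim J\,\mathbb E[1/\gamma_f]$.*

*(ii) If $m=1$, then $P_{\rm CSI}\sim cJ^2/2$ and*

$$P^*=P_{\rm CSI}+W(\beta)+o(J^2). \tag{18}$$

*All limit points of $P^*/P_{\rm CSI}$ lie in $[1,2]$. The ratio tends to $2$ for reciprocal links. It tends to $1$ if $\varphi(x,y)\le Cxy$ on $(0,1]^2$, as holds for independent links and for nonsingular jointly Gaussian $(h,g)$.*

*(iii) If $m<1$ and the links are reciprocal, then $P^*/P_{\rm CSI}\ge c'J^m$ for all sufficiently small $\beta$.*

*Proof:* See Appendix C. ∎

Reciprocity is usually regarded as an aid to channel acquisition, and (17) explains why it is the worst case here. On a reciprocal channel, the receiver needs the most evidence in exactly the states where evidence is most expensive to deliver.

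## IV. Examples

The following examples evaluate the leading terms in closed form. They do not describe the accuracy of these terms at a particular finite $\beta$.

First, consider Rayleigh fading with unit mean gains, so that $c=1$, and fix $\alpha$. Theorems 1 and 2 give the values below.

| Setting | Transmitter energy | Receiver energy | $\ln(1/\beta)$ at total energy $P$ |
|---|---|---|---|
| One-way, perfect CSI [1] | $J^2/2$ | $0$ | $\sqrt{2P}$ |
| No CSI, independent links | $o(J^2)$ | $J^2/2$ | $\sqrt{2P}$ |
| No CSI, reciprocal links | $J^2/2$ | $J^2/2$ | $\sqrt P$ |

The faster-than-polynomial decay of the miss probability therefore survives without CSI. With independent links, the leading constant survives as well, but almost all of the energy moves from the transmitter to the receiver.

Next, suppose that the links are reciprocal with probability $\lambda$ and independent otherwise, with the same Rayleigh marginals. Since (17) is linear in the distribution of the state, $P^*/P_{\rm CSI}\to1+\lambda$. Hence every ratio in $[1,2]$ occurs.

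Finally, when events are rare, both $\alpha$ and $I$ must be small. Let $\alpha=\beta^f$ and $I=\beta^d$, with $f>0$ and $d\ge0$, on reciprocal links with $m=1$ and common gain $\gamma$. The function $\Lambda/\gamma$ decreases in $\gamma$. For $u\in(0,1)$, it equals $e^{uJ}$ at $\gamma\sim J\max\{f,d+u\}e^{-uJ}$. Substituting $x=e^{uJ}$ in $\mathbb E[A^*]=\int_0^{1/\beta}\Pr[\Lambda/\gamma>x]\,dx$, and using dominated convergence with the tail bound in Appendix B, gives

$$\mathbb E[A^*]\sim cJ^2\int_0^1\max\{f,\ d+u\}\,du .$$

For $f\le d$, the false alarm requirement costs nothing to first order. For $f\ge d+1$, the idle energy requirement costs nothing.

## V. Conclusions and Extensions

NP detection over quasi-static flat fading has been analyzed with all training and feedback energy included. For diversity order one, the optimal allocation has been determined to first order at both terminals and shown to be unique to that order. The receiver pays for the small miss probability, and the transmitter pays for the evidence that allows the receiver to respond. For identically distributed links, the second cost raises the total energy above the one-way perfect-CSI optimum by an asymptotic factor between one and two.

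For $m<1$, only a lower bound on the loss has been proved. Its exact value remains open, as do the second-order terms for $m\ge1$ and the effect of fading that varies during the exchange.

## Appendix

### A. Proof of Proposition 3

Let $N^{(i)}$ be the noise in tone slot $i$, and define

$$\xi_j=E_j^{-1/2}\sum_{i=j-w+1}^j\sqrt{e_i}\,N^{(i)}\sim\mathcal{CN}(0,1).$$

Under $\mathcal H_1$, let $K$ be the last stage at whose start the transmitter is active. Then $S_j=|h\sqrt{E_j}+\xi_j|^2$ for $j\le K$, and $S_j=|\xi_j|^2$ for $j\ge K+w$. Under $\mathcal H_0$, $S_j=|\xi_j|^2$ for all $j$. In any stage, the probes cost at most $CR_j$ and the acknowledgment costs at most $CJR_j$.

*1) False alarm probability and idle energy.* Since $|\xi_j|^2$ is a unit exponential variable, the false alarm probability is at most $(L+1)\alpha e^{-\tau}\le\alpha$.

For $\lambda>0$, the expectation of $\min\{E_L,\lambda e^{|\xi_j|^2}\}$ is at most $\lambda(1+\ln^+(E_L/\lambda))$. Taking $\lambda=Ie^{-\tau}$ shows that

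$$\sum_{j=0}^LCJ\min\{E_L,\ Ie^{|\xi_j|^2-\tau}\}\quad\text{has expectation at most}\quad CJ^3e^{-\tau}I\le I. \tag{19}$$

This bounds the idle energy.

*2) Miss probability.* Let $F=\ln(1/\alpha)+\tau=O(J)$. Averaging over both the fading and the noise,

$$\Pr\big[|h\sqrt{E_j}+\xi_j|^2<F\big]\le\Pr\Big[\gamma_f<\frac{(\sqrt F+|\xi_j|)^2}{E_j}\Big]\le CJ^mE_j^{-m}.$$

If a miss occurs, then $S_K<F$ and the receiver never transmits. Hence either $K=L$, or the noise in the acknowledgment slot of stage $K$ has squared modulus at least $b_K$. For each fixed $j$, the noise in that slot of stage $j$ is independent of $(h,\xi_j)$. Therefore

$$\mathbb E[M(s)]\le CJ^m\Big(E_L^{-m}+\sum_{j=0}^{L-1}e^{-b_j}E_j^{-m}\Big)\le CJ^m(L+1)e^{-J-\tau}\le\beta .$$

*3) Clean stages.* Fix $s$. Call stage $j$ *clean* if $\xi_j$ and the noise samples in its probe, reply, and acknowledgment slots all have modulus at most $\varepsilon\sqrt\tau$. This property depends only on the noise. It fails with probability at most $\eta\triangleq(2L+4)e^{-\varepsilon^2\tau}$, which tends to zero faster than any power of $J$. Stages that are pairwise at least $w$ apart are clean independently. Define

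$$T_s=\frac{(1+\varepsilon)^2(\Lambda+2\tau)}{\gamma_f}+\frac{2\tau}\sigma\Big(\frac1{\gamma_f}+\frac1{\gamma_r}\Big).$$

*Claim 1: If an acknowledgment is sent in a clean stage $j$, then the transmitter is active in that stage and stops at its end. The energy of this acknowledgment is at most*

$$\nu e^\varepsilon(1+\varepsilon)^2\Big[\frac{(J-mv)^+}{\gamma_r}+\tau\min\Big\{\frac1{\gamma_r},E_L\Big\}\Big]+\frac{CJ}\tau. \tag{20}$$

In a clean stage, noise alone cannot make a slot loud. The transmitter is therefore active, and the index $i$ in Step 4 is that of the first loud probe. Hence $\gamma_rp_i\ge(1-\varepsilon)^2\tau$. The acknowledgment arrives with amplitude at least $(1+\varepsilon)\sqrt{b_j}$. Since $b_j\ge\tau$, it stops the transmitter.

If $i=0$, then $p_i\le1$. Otherwise, probe $i-1$ was not loud, so $\gamma_rp_i\le e^\varepsilon(1+\varepsilon)^2\tau$. Moreover, $E_L\ge E_j\ge p_i\ge1/\gamma_r$ and $E_j\ge1$. Thus $\varepsilon j\ge v$ and $b_j\le(J-mv)^++\tau$. These bounds give (20).

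*Claim 2: If the transmitter is active in a clean stage $j$ with $E_j\ge T_s$, then it stops at the end of that stage.*

In such a stage, $\sqrt{S_j}\ge\sqrt{\gamma_fE_j}-\varepsilon\sqrt\tau\ge\sqrt{\Lambda+2\tau}$. The probes are therefore sent, and

$$\gamma_rR_j\ge\min\{\sigma\gamma_rE_j,\ I\gamma_re^{\Lambda+\tau}\}\ge\min\{2\tau,e^\tau\}=2\tau .$$

The last probe is thus loud, and the transmitter replies. Since $\gamma_f\sigma E_j\ge2\tau$, the reply is loud. An acknowledgment is sent, and Claim 1 applies.

*4) Energies.* Let $j^*$ be the first stage with $E_j\ge T_s$, or $j^*=L$ if there is none. For small $\beta$,

$$E_{j^*}\le1+e^\varepsilon\min\{T_s,E_L\}\le e^\varepsilon(1+\varepsilon)^2\min\Big\{\frac\Lambda{\gamma_f},E_L\Big\}+CJ^{2/3}D(s). \tag{21}$$

By Claim 2, the event $K>j^*+(k-1)w$ requires that none of the stages $j^*,j^*+w,\dots,j^*+(k-1)w$ be clean. Its probability is at most $\eta^k$. Consequently,

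$$\mathbb E_s\big[E_K\mathbf 1\{K>j^*\}\big]\le E_{j^*}\sum_{k\ge1}(\eta e^{\varepsilon w})^k\le C\eta E_{j^*}. \tag{22}$$

By (12), the transmitter spends at most $E_K/(1-\varepsilon)$ on the tone. It spends at most $C\sigma E_K$ on replies. Together with (21) and (22), this proves (13).

The receiver's energy has four parts:

- Stages $j\ge K+w$ contribute at most $I\le1$ in expectation, by (19).
- Probes in stages $j<K+w$ cost at most $C\sigma E_K$, whose expectation is at most $C\sigma E_{j^*}$.
- By Claim 1, at most one acknowledgment is sent in a clean stage, and its energy is bounded by (20).
- The remaining acknowledgments cost at most $CJE_K$ in total, and they occur only if some stage is not clean. By (22), their expected cost is at most $CJ\big((L+1)\eta+C\eta\big)E_{j^*}\le\sigma E_{j^*}$.

Adding these parts and using (21) proves (14). ∎

### B. Proof of Theorem 1

*1) Preliminary estimates.* Let $\gamma$ be either gain. For constants $\lambda,T\ge1$,

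$$\mathbb E\min\Big\{\frac\lambda\gamma,T\Big\}=\int_0^T\Pr\Big[\gamma<\frac\lambda x\Big]dx\le C\lambda(1+\ln T). \tag{23}$$

By Assumption 2, $\Lambda\le CJ$ whenever $\gamma_r\ge\beta^2$. Hence $\Pr[\Lambda/\gamma_f>x]\le CJ/x+C\beta^2$. It follows that for $1\le T\le T'\le\beta^{-2}$,

$$\mathbb E\min\Big\{\frac\Lambda{\gamma_f},T'\Big\}-\mathbb E\min\Big\{\frac\Lambda{\gamma_f},T\Big\}\le CJ\ln\frac{T'}T+C. \tag{24}$$

In particular, $\mathbb E[A^*]=O(J^2)$.

For general $m$, define $G(x)=\mathbb E[(x-mv)^+/\gamma_r]$. When $m=1$,

$$\mathbb E\Big[\frac{\mathbf 1\{v<u\}}{\gamma_r}\Big]=\int_0^{e^u}\Pr\Big[\gamma_r<\frac1y\Big]dy-e^u\Pr[\gamma_r\le e^{-u}]\sim c_ru\qquad(u\to\infty).$$

Integrating over $u\in(0,x)$ gives

$$G(x)\sim c_rx^2/2\qquad(x\to\infty). \tag{25}$$

Since $\mathbb E[B^*]=G(J)$, the opening assertions of the theorem follow.

*2) Part (i).* If $I>1$, replace it by $1$. This increases $\Lambda$ by at most $\ln I=o(J)$. By (23) and the subadditivity of $x\mapsto\min\{x,1/\beta\}$, it increases $\mathbb E[A^*]$ by $o(J^2)$.

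Now apply Proposition 3. By (23), $\mathbb E[D(s)]=O(J)$. Since $1/\beta\le E_L\le e^{\tau+\varepsilon}/\beta$, (24) gives

$$\mathbb E\min\{\Lambda/\gamma_f,E_L\}\le\mathbb E[A^*]+O(J\tau).$$

Averaging (13) and (14) therefore yields

$$\bar A\le(1+O(\varepsilon))\mathbb E[A^*]+o(J^2),\qquad\bar B\le(1+O(\varepsilon))\mathbb E[B^*]+o(J^2).$$

Letting $\varepsilon$ tend to zero sufficiently slowly with $\beta$ proves (16).

*3) Part (ii).* Fix $\delta\in(0,1/2)$, and let $t=e^{(1-\delta)J}$ and $T=\delta t$. By (8), Proposition 2 applies for small $\beta$. In every state with $M(s)\le\delta$, (10) and (11) give

$$A(s)\ge\min\Big\{\frac{((1-2\delta)\Lambda-1)^+}{\gamma_f},T\Big\}\ge(1-2\delta)\min\Big\{\frac\Lambda{\gamma_f},T\Big\}-\min\Big\{\frac1{\gamma_f},T\Big\}.$$

The remaining states have probability at most $\beta/\delta$, and $A^*\le1/\beta$ in all states. Using (23) and (24),

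$$\mathbb E[(A^*-A)^+]\le CJ\ln\frac1{\beta T}+2\delta\,\mathbb E[A^*]+CJ+\frac1\delta .$$

Here $C$ does not depend on $\delta$, and $\ln(1/(\beta T))=\delta J+\ln(1/\delta)$. The right side is thus at most $C\delta J^2+o(J^2)$. Since $\delta$ is arbitrary, the first assertion follows.

For the second assertion, (9) and (25) give

$$\mathbb E[(B^*-B)^+]\le1+G(J)-G(J')=o(J^2).$$

*4) Part (iii).* One has $\mathbb E|A-A^*|=\bar A-\mathbb E[A^*]+2\,\mathbb E[(A^*-A)^+]$, and the same identity holds for $B$. Condition (16) implies $\ln^+\bar A=o(J)$, so the result follows from (16) and part (ii). ∎

### C. Proof of Theorem 2

Let $\gamma$ have the common distribution of the gains, and let $u=\ln^+(1/\gamma)$. A policy in (4) is described by its received SNR $x(\gamma)=\gamma P_t(\gamma)$. Its conditional miss probability is $\mu(x)=\mathcal Q(\sqrt{2x}-\mathcal Q^{-1}(\alpha))$. For every $\delta>0$, there are constants such that

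$$c'e^{-(1+\delta)x}\le\mu(x)\le Ce^{-x/(1+\delta)},\qquad x\ge0. \tag{26}$$

*1) The benchmark for $m\ge1$.* For $m>1$, dominated convergence gives $G(J)\sim J\,\mathbb E[1/\gamma]$. For $m=1$, (25) applies. It is now shown that $P_{\rm CSI}\sim G(J)$ in both cases.

For the upper bound, let $J_1=(1+\delta)J$ and $x(\gamma)=(1+\delta)(J_1-mu)^+$. Since $\Pr[e^{mu}>y]\le C/y$, (26) bounds the average miss probability by

$$C\,\mathbb E\min\{1,e^{mu-J_1}\}\le C(1+J_1)e^{-J_1}\le\beta$$

for small $\beta$. The average energy of this policy is $(1+\delta)G(J_1)$.

For the lower bound, take any feasible policy. Let $\mathcal S$ be the set of gains where $(1+\delta)x(\gamma)<(1-\delta)J-mu$. On $\mathcal S$,

$$\mu(x(\gamma))\ge c'\beta^{1-\delta}e^{mu}\ge c'\beta^{1-\delta}/\gamma,$$

so $\mathbb E[\mathbf 1_{\mathcal S}/\gamma]\le C\beta^\delta$. The average energy is therefore at least

$$\frac{G((1-\delta)J)-CJ\beta^\delta}{1+\delta}.$$

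Letting $\delta\to0$ proves $P_{\rm CSI}\sim G(J)$.

*2) Part (i).* Apply Proposition 3 with $I=1$. Since $m>1$, the variable $1/\gamma_f$ has a finite moment of some order greater than one, and $v$ has finite moments of all orders. By Hölder's inequality, $\mathbb E[\Lambda/\gamma_f]<\infty$. Also, $\mathbb E[D(s)]=O(1)$. Hence $\bar A=O(J^{2/3})$ and $\bar B\le(1+O(\varepsilon))G(J)+o(J)$, which gives $P^*\le(1+o(1))G(J)$.

Conversely, a protocol with total budget $P=O(J)$ satisfies the hypotheses of Proposition 1 with $I=\max\{P,1\}$. Averaging (9) gives $P+1\ge G(J')\sim G(J)$.

*3) Part (ii).* For fixed $\alpha$ and $1\le I\le J^3$, one has $|\Lambda-v|\le C\ln J$. By (23), $\mathbb E[A^*]=W(\beta)+o(J^2)$ throughout this range of $I$.

Theorem 1(i) with $I=1$ gives $P^*\le G(J)+W(\beta)+o(J^2)=O(J^2)$. Theorem 1(ii) with $I=J^3$ gives the matching lower bound. This proves (18).

It remains to evaluate $W(\beta)=\int_0^{1/\beta}\Pr[v>x\gamma_f]\,dx$. For any dependence between the links, as $x\to\infty$,

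$$\Pr[v>x\gamma_f]\le\Pr[v>\ln x]+\Pr\Big[\gamma_f<\frac{\ln x}x\Big]\le(c+o(1))\frac{\ln x}x .$$

Hence $0\le W(\beta)\le(c/2+o(1))J^2$, and the limit points of the ratio lie in $[1,2]$.

For reciprocal links, $\ln(1/\gamma)/\gamma$ decreases on $(0,1)$ and equals $x$ at $\gamma\sim(\ln x)/x$. Thus $\Pr[v>x\gamma_f]\sim c(\ln x)/x$, and $W(\beta)\sim cJ^2/2$.

If $\varphi(x,y)\le Cxy$, split the event according to whether $v>\ln x$, $\sqrt{\ln x}<v\le\ln x$, or $v\le\sqrt{\ln x}$. For $x\ge3$, this gives

$$\Pr[v>x\gamma_f]\le\frac Cx+Ce^{-\sqrt{\ln x}}\,\frac{\ln x}x+C\frac{\sqrt{\ln x}}x .$$

Hence $W(\beta)=O(J^{3/2})$, and the ratio tends to one.

*4) Part (iii).* In (4), take $x(\gamma)=2\ln^+(\gamma/\gamma_0)$. By (26) with $\delta=1$, the conditional miss probability is at most $C\min\{1,\gamma_0/\gamma\}$. Sum over $\gamma\le\gamma_0$ and the intervals $2^k\gamma_0<\gamma\le2^{k+1}\gamma_0$, $k\ge0$. Since $m<1$, the average miss probability is at most $C\gamma_0^m$ and the average energy is at most $C\gamma_0^{m-1}$. Choosing $\gamma_0$ as a small multiple of $\beta^{1/m}$ gives

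$$P_{\rm CSI}\le C\beta^{1-1/m}. \tag{27}$$

Now consider a protocol without CSI with total budget $P$. If $P>J\beta^{1-1/m}$, the required bound already follows from (27). Otherwise, the protocol is feasible with $I=J\beta^{1-1/m}$.

Let $t=c_1\beta^{-1/m}$ for a constant $c_1>0$. For small $\beta$, $1/t\le\theta/I$, so reciprocity gives

$$\varphi(1/t,\theta/I)=\Pr[\gamma\le1/t]\ge\frac c2\,c_1^{-m}\beta .$$

By (7), $c_1$ can be fixed small enough for Proposition 2 to apply with $\delta=1/4$.

In every state with $\gamma\le J/t$, one has $\ln(1/(I\gamma))\ge J-O(\ln J)$. For small $\beta$, the second term in the minimum in (10) is then at least $J/(4\gamma)\ge t/4$. Hence $A(s)\ge t/4$ in these states, and

$$P\ge\frac t4\Pr\Big[\gamma\le\frac Jt\Big]\ge c'J^m\beta^{1-1/m}.$$

Comparison with (27) completes the proof. ∎
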